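# Fixed Points for Polytopic Robust Invariant Sets: A Counterexample and an Exact Uniqueness Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable linear system, the smallest robust positive invariant polytope with prescribed normals solves a fixed-point equation in support functions. Theorem 1 of Mulagaleti, Bemporad, and Zanon (arXiv:2111.03009) asserts that, if the normals admit a contractive polytope, this fixed point is unique for every polytopic disturbance set containing the origin. We show that the assertion is false: a system with three states meets all its hypotheses and has a continuum of fixed points. Under the same hypotheses, we then give a necessary and sufficient condition for uniqueness, with a short proof that uses only linear programming duality and monotone convergence. The condition holds, in particular, for controllable systems with a full-dimensional disturbance set and for systems with at most two states.

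**Index Terms.** Invariant sets, Disturbance sets, Fixed-point iterations.

## I. Introduction

Robust Positive Invariant (RPI) sets bound the effect of persistent disturbances on a dynamical system, and small RPI sets lead to less conservative control designs [1]. When the normals of a polytopic RPI set are chosen in advance, only a vector of offsets remains to be found. Raković, Kouvaritakis, and Cannon [2] showed that the smallest admissible vector is the least fixed point of a monotone map. Trodden [3] proved that there is no other fixed point if the disturbance set, viewed in the state space, has the origin in its interior.

Mulagaleti, Bemporad, and Zanon [4] use the fixed-point equation as a constraint when optimizing over disturbance sets. Their main theorem [4, Theorem 1] states that uniqueness persists when the disturbance set merely contains the origin. Their argument perturbs the disturbance, applies the results of [2] and [3], and passes to a limit.

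This paper shows that *the theorem is false as stated*, so no proof of it at full strength can exist. We prove instead the strongest statement available under its hypotheses, namely an exact description of the cases in which its conclusion holds. The proof needs no perturbation and invokes no result of [2]–[4]. It recovers the uniqueness theorem of [3] as a special case.

Several ingredients have precedents. The monotone iteration comes from [2], and the scaling argument in Lemma 1 is of the kind used in [3]. Bounding a minimum of affine maps by the one that is active at a fixed point is standard in dynamic programming; see Bertsekas [5], who also treats equations with several solutions. For nonexpansive maps, uniqueness and minimality of a fixed point are reduced to a homogeneous local problem in [6] and [7], and our criterion is in the same spirit. The counterexample is built on the classical wrapping of a box under a 45° rotation; see, e.g., [8]. The step specific to this paper is Lemma 2, which combines the stability of the system with the slack of a relative interior point.

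Section II fixes notation. Section III states the claim of [4] and refutes it. Section IV proves the criterion, and Section V derives sufficient conditions and discusses the consequences for [4]. Statement and equation numbers of [4] refer to its arXiv version; the text of the journal version was not consulted.

## II. Notation and Set Operations

Inequalities between vectors or matrices hold entrywise. The $i$-th row of a matrix $E$ is $E_i$. For an index set $J$, $E_J$ and $\epsilon_J$ collect the rows and entries indexed by $J$. We write $\mathbf 1$ for a vector of ones, $\rho(A)$ for the spectral radius, and $\oplus$ for Minkowski addition. A polytope is a bounded polyhedron, and the support function of a polytope $\mathcal X$ is $h_{\mathcal X}(y):=\max_{x\in\mathcal X}y^\top x$. The $k$-fold composition of a map $T$ is $T^k$.

## III. Problem Definition and a Counterexample

### A. Polytopic RPI sets

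The setting is that of [4]. The system is
$$x(t+1)=Ax(t)+Bw(t),\qquad x\in\mathbb R^n,\quad w\in\mathbb W,$$
where $\mathbb W=\{w:Fw\le\epsilon^w\}$ is a polytope with $\epsilon^w\ge0$, so that $0\in\mathbb W$.

**Assumption 1.** $\rho(A)<1$. □

A fixed matrix $E\in\mathbb R^{m\times n}$ defines the polytopes $\mathbb X(\epsilon):=\{x:Ex\le\epsilon\}$, $\epsilon\ge0$. For $i=1,\dots,m$, let
$$b_i(\epsilon):=h_{\mathbb X(\epsilon)}(E_i^\top),\qquad c_i(\epsilon):=h_{A\mathbb X(\epsilon)}(E_i^\top),\qquad d_i:=h_{B\mathbb W}(E_i^\top).$$
Then $b(\epsilon)\le\epsilon$ and $d\ge0$. The rows of $E$ are normalized by $b(\mathbf 1)=\mathbf 1$; in particular, none of them is zero.

**Assumption 2.** Some $\hat\epsilon\ge0$ satisfies $c(\hat\epsilon)+\mathbf 1\le b(\hat\epsilon)$. □

Define
$$T(\epsilon):=c(\epsilon)+d,\qquad \mathcal H(d):=\{\epsilon:0\le\epsilon\le\|d\|_\infty\hat\epsilon\}.$$
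The set $\mathbb X(\epsilon)$ is RPI, meaning $A\mathbb X(\epsilon)\oplus B\mathbb W\subseteq\mathbb X(\epsilon)$, exactly when $T(\epsilon)\le\epsilon$. A *fixed point* is a vector $\epsilon\ge0$ with $T(\epsilon)=\epsilon$.

The claim of [4, Theorem 1] is that Assumptions 1 and 2 imply the following property.

> **(U)** The iterates $T^k(\epsilon)$ converge to one and the same fixed point for all $\epsilon\in\mathcal H(d)$.

### B. Failure of uniqueness

**Proposition 1.** Let
$$A=\begin{bmatrix}0&0&0\\0&\alpha&-\alpha\\0&\alpha&\alpha\end{bmatrix},\qquad \alpha=\tfrac12,\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad \mathbb W=[-1,1].$$
Let $E$ consist of the four rows $(0,\pm1,0)$, $(0,0,\pm1)$, followed by the eight rows $(\pm1,\pm1,\pm1)$. Then $b(\mathbf 1)=\mathbf 1$ and Assumptions 1 and 2 hold, but $\mathcal H(d)$ contains a continuum of fixed points, which define distinct polytopes. Hence (U) fails. □

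*Proof.* We have $\rho(A)=\sqrt2\,\alpha<1$. For $p,q\ge0$, let $\langle p,q\rangle\in\mathbb R^{12}$ have its first four entries equal to $p$ and its last eight equal to $q$. Then $d=\langle0,1\rangle$ and
$$\mathbb X(\langle p,q\rangle)=\{x:\ |x_2|\le p,\ |x_3|\le p,\ |x_1|+|x_2|+|x_3|\le q\}.$$
For the first four rows, $E_iAx$ has the form $\alpha(\pm x_2\pm x_3)$. For the last eight, it is $\pm2\alpha x_2$ or $\pm2\alpha x_3$. Maximizing over the polytope gives
$$b(\langle p,q\rangle)=\langle\min(p,q),\,q\rangle,\qquad c(\langle p,q\rangle)=\langle\alpha\min(2p,q),\,2\alpha\min(p,q)\rangle. \tag{1}$$
Thus $b(\mathbf 1)=\mathbf 1$. Assumption 2 holds with $\hat\epsilon=\langle3,4\rangle$, since $c(\hat\epsilon)=\langle2,3\rangle$ and $b(\hat\epsilon)=\langle3,4\rangle$. Finally, for every $t\in[0,1]$,
$$T(\langle t,1+t\rangle)=\langle t,t\rangle+\langle0,1\rangle=\langle t,1+t\rangle=b(\langle t,1+t\rangle).$$
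These fixed points lie in $\mathcal H(d)=\{\epsilon:0\le\epsilon\le\langle3,4\rangle\}$. Their polytopes are distinct because their support values $b$ are distinct. ∎

**Remark 1.** The example locates the error in [4]. If $d$ is replaced by $d+\delta\mathbf 1$ with $\delta>0$, the fixed point is unique, and by (1) it equals $\langle1+3\delta,\,2+4\delta\rangle$. This tends to $\langle1,2\rangle$ as $\delta\to0^+$. The unperturbed iteration, however, gives $T^k(0)=\langle0,1\rangle$ for all $k\ge1$. The limits $k\to\infty$ and $\delta\to0^+$ therefore do not commute. They are interchanged in the passage from (12) to (16) of [4]. □

**Remark 2.** The value $\alpha=1/2$ is not exceptional. For $1/2\le\alpha<1/\sqrt2$, (1) shows that Assumption 2 holds with $\hat\epsilon=\langle1,\sqrt2\rangle/(1-\sqrt2\alpha)$. It also shows that both $\langle0,1\rangle$ and $\langle\alpha,1\rangle/(1-2\alpha^2)$ are fixed points, so two fixed points can be arbitrarily far apart. Controllability alone does not restore uniqueness either: the admissible choice $B=I$, $\mathbb W=[-1,1]\times\{0\}\times\{0\}$ gives the same map $T$. □

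## IV. Characterization of Uniqueness

We first collect elementary properties of $T$. They are essentially known [2], [3], and are proved here to keep the argument self-contained.

**Lemma 1.** Suppose Assumption 2 holds.

1. $T$ is a monotone and continuous self-map of the nonnegative orthant. For each $\epsilon\ge0$ there is a matrix $\Lambda\ge0$ such that $\Lambda E=EA$, $c(\epsilon)=\Lambda\epsilon$, and $c(\xi)\le\Lambda\xi$ for all $\xi\ge0$.
2. If $0\le\epsilon\le T(\epsilon)$, then $\epsilon\in\mathcal H(d)$ and $T^k(\epsilon)$ increases to a fixed point.
3. The fixed point $\epsilon^*:=\lim_kT^k(0)$ satisfies $\epsilon^*\le\epsilon$ for every $\epsilon\ge0$ with $T(\epsilon)\le\epsilon$. □

*Proof.* 1) By linear programming duality,
$$c_i(\epsilon)=\min\{\lambda^\top\epsilon:\ \lambda\ge0,\ \lambda^\top E=E_iA\}.$$
The feasible set does not depend on $\epsilon$, and the minimum is attained at one of its finitely many vertices. Hence $c$ is nonnegative, monotone, continuous, and positively homogeneous. Take minimizers as the rows of $\Lambda$.

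2) Assumption 2 gives $\hat\epsilon\ge\mathbf 1$ and
$$T(\theta\hat\epsilon)\le\theta\hat\epsilon-\theta\mathbf 1+d\qquad\text{for all }\theta\ge0. \tag{2}$$
Let $\theta:=\max_j\epsilon_j/\hat\epsilon_j$, attained at $j=i$. Then $\epsilon_i\le T_i(\epsilon)\le T_i(\theta\hat\epsilon)\le\epsilon_i-\theta+d_i$. So $\theta\le\|d\|_\infty$, which means $\epsilon\in\mathcal H(d)$. By monotonicity the iterates increase, and each satisfies the same hypothesis as $\epsilon$. They therefore stay in $\mathcal H(d)$ and converge. By continuity, the limit is a fixed point.

3) Part 2 applies to the vector $0$, and $T^k(0)\le\epsilon$ for all $k$ by induction. ∎

Thus $\mathbb X^*:=\mathbb X(\epsilon^*)$ is the smallest RPI set of the form $\mathbb X(\epsilon)$. Uniqueness is decided by the inequalities that are tight on all of this set:
$$Z:=\{i:\ E_ix=\epsilon_i^*\ \text{ for all }x\in\mathbb X^*\}.$$
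Since $0\in\mathbb X^*$ and $0\le d\le\epsilon^*$, we have
$$\epsilon_Z^*=d_Z=0,\qquad E_Zx=0\ \text{ for all }x\in\mathbb X^*. \tag{3}$$
For each $i\notin Z$, choose a point of $\mathbb X^*$ at which inequality $i$ is strict. Let $\bar x\in\mathbb X^*$ be the average of these points, or $\bar x=0$ if there are none. Its slack $s:=\epsilon^*-E\bar x$ satisfies
$$s_Z=0,\qquad s_i>0\ \text{ for }i\notin Z. \tag{4}$$

The next lemma is the core of the argument. When $Z$ is empty, it already proves (U).

**Lemma 2.** Suppose Assumptions 1 and 2 hold. If $\epsilon\ge0$ and $\epsilon_Z=0$, then $T^k(\epsilon)\to\epsilon^*$. □

*Proof.* Let $\Lambda$ be the matrix given by Lemma 1.1 at $\epsilon^*$. Then $T(\xi)-\epsilon^*\le\Lambda(\xi-\epsilon^*)$ for all $\xi\ge0$. Since $\Lambda\ge0$, induction gives
$$T^k(\xi)-\epsilon^*\le\Lambda^k(\xi-\epsilon^*). \tag{5}$$
Put $r_k:=\epsilon^*-T^k(0)$, which tends to zero. Taking $\xi=0$ in (5) yields $\Lambda^k\epsilon^*\le r_k$.

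By (3) and (4), there is $\theta\ge0$ with $\epsilon-\epsilon^*\le\theta s$. Monotonicity of $T$, inequality (5), and the identity $\Lambda^kE=EA^k$ now give
$$-r_k\ \le\ T^k(\epsilon)-\epsilon^*\ \le\ \theta\Lambda^k(\epsilon^*-E\bar x)\ \le\ \theta\,(r_k-EA^k\bar x).$$
Both ends tend to zero, because $r_k\to0$ and $A^k\to0$. ∎

It remains to decide whether a fixed point can be nonzero on $Z$. Consider the following linear inequalities in the unknowns $\eta\in\mathbb R^{Z}$ and $y^i\in\mathbb R^n$:
$$\eta\ge0,\qquad E_Zy^i\le\eta,\qquad \eta_i\le E_iAy^i\qquad\text{for all }i\in Z. \tag{6}$$
They say that the image of $\{y:E_Zy\le\eta\}$ under $A$ reaches every one of the offsets $\eta_i$. They are a disturbance-free version of the constraints of the linear program in [3], restricted to the rows in $Z$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Then each of the following is equivalent to (U).

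- (a) $\epsilon^*$ is the only fixed point.
- (b) $T^k(\epsilon)\to\epsilon^*$ for every $\epsilon\ge0$.
- (c) Either $Z$ is empty, or every solution of (6) has $\eta=0$. □

*Proof.* (b)⇒(U)⇒(a). The first implication is immediate. The second holds because all fixed points lie in $\mathcal H(d)$, by Lemma 1.2.

(a)⇒(b). Choose $\theta\ge\|d\|_\infty$ with $\epsilon\le\theta\hat\epsilon$. By (2), the iterates $T^k(\theta\hat\epsilon)$ decrease. Their limit is a fixed point, hence equals $\epsilon^*$. Now use $T^k(0)\le T^k(\epsilon)\le T^k(\theta\hat\epsilon)$.

(c)⇒(a). Let $\epsilon$ be a fixed point. For $i\in Z$, let $y^i$ maximize $E_iAy$ over $\mathbb X(\epsilon)$. Since $d_Z=0$, these points solve (6) with $\eta=\epsilon_Z$. Hence $\epsilon_Z=0$, and Lemma 2 gives $\epsilon=\epsilon^*$.

(a)⇒(c). Suppose (6) has a solution with $\eta\ne0$. Since (6) is homogeneous, (4) lets us scale this solution so that $E_jy^i\le s_j$ for all $i\in Z$ and $j\notin Z$. Define $\epsilon\ge\epsilon^*$ by $\epsilon_Z:=\eta$ and $\epsilon_j:=\epsilon_j^*$ for $j\notin Z$. Then $\bar x+y^i\in\mathbb X(\epsilon)$ for all $i\in Z$. Moreover, $A\bar x\in\mathbb X^*$ by invariance, so $E_ZA\bar x=0$ by (3). Therefore
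$$T_i(\epsilon)\ge E_iA(\bar x+y^i)\ge\epsilon_i\quad(i\in Z),\qquad T_j(\epsilon)\ge T_j(\epsilon^*)=\epsilon_j\quad(j\notin Z).$$
By Lemma 1.2, there is a fixed point above $\epsilon$. It is nonzero on $Z$, so it differs from $\epsilon^*$. ∎

In Proposition 1, $\mathbb X^*$ is the segment $[-1,1]\times\{0\}\times\{0\}$, and $Z$ indexes the first four rows. System (6) is solved by $\eta=\mathbf 1$ with suitable points $y^i=(0,\pm1,\pm1)^\top$.

## V. Sufficient Conditions and Consequences

### A. Conditions on the system data

Once $Z$ is known, condition (c) is a single linear feasibility test: append $\mathbf 1^\top\eta=1$ to (6) and check for infeasibility. The set $Z$ can itself be described without reference to $\epsilon^*$.

**Proposition 2.** Suppose Assumption 2 holds. Then $\{y:E_Zy\le0\}=\operatorname{span}\mathbb X^*$. Moreover, $Z$ is the largest index set $J$ for which $\{y:E_Jy\le0\}$ is an $A$-invariant subspace containing $B\mathbb W$. □

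*Proof.* If $E_Zy\le0$, then $\bar x+ty\in\mathbb X^*$ for small $t>0$ by (4), so $y\in\operatorname{span}\mathbb X^*$. The reverse inclusion follows from (3). This span is $A$-invariant and contains $B\mathbb W$, because $\mathbb X^*$ is RPI and both $\mathbb X^*$ and $\mathbb W$ contain the origin.

Now let $J$ have the stated property, and call the subspace $\mathcal U$. Since $\mathcal U=-\mathcal U$, the rows of $E_J$ vanish on $\mathcal U$. Hence $d_J=0$. Also, $\epsilon_J=0$ implies $A\mathbb X(\epsilon)\subseteq\mathcal U$ and therefore $T(\epsilon)_J=0$. Iterating from $0$ gives $\epsilon_J^*=0$. So $\mathbb X^*\subseteq\mathcal U$, and $J\subseteq Z$. ∎

Let $\mathcal R:=\operatorname{Im}[B\ \ AB\ \cdots\ A^{n-1}B]$ be the controllable subspace. By invariance, $\mathbb X^*$ contains every $A^tB\mathbb W$. Consequently,
$$\mathcal R\subseteq\operatorname{span}\mathbb X^*\quad\text{whenever }\mathbb W\text{ has nonempty interior}. \tag{7}$$

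**Corollary 1.** Suppose Assumptions 1 and 2 hold. Then (U) holds in each of the following cases.

1. $d>0$.
2. $\dim\mathbb X^*\ge n-1$.
3. $\mathbb W$ has nonempty interior and $\dim\mathcal R\ge n-1$. This includes controllable pairs $(A,B)$, and the origin may lie on the boundary of $\mathbb W$.
4. $n\le2$. □

*Proof.* 1) By (3), $Z$ is empty.

2) If $\dim\mathbb X^*=n$, then $Z$ is empty by (3), because $E$ has no zero row. Otherwise $\operatorname{span}\mathbb X^*=\{x:fx=0\}$ for a nonzero row vector $f$. Invariance gives $fA=af$, where $|a|<1$ by Assumption 1. Each row in $Z$ has the form $E_i=\mu_if$ with $\mu_i\ne0$, and both signs occur by Proposition 2.

Given a solution of (6), put $r:=\max_{i\in Z}\eta_i/|\mu_i|$. Then $|fy^i|\le r$, so $\eta_i\le\mu_ia\,fy^i\le|\mu_i||a|r$ for all $i\in Z$. Thus $r\le|a|r$, which forces $\eta=0$.

3) This follows from (7) and case 2.

4) By case 2, only $\mathbb X^*=\{0\}$ remains. Then $B\mathbb W=\{0\}$, so $d=0$ and $\mathcal H(d)=\{0\}$. ∎

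Case 1 is the uniqueness result of [3]. Case 4 shows that Proposition 1 uses the smallest possible state dimension.

Uncontrollable systems were part of the motivation in [4]. When $\mathbb W$ is full-dimensional, they can be handled through the choice of $E$.

**Corollary 2.** Suppose Assumptions 1 and 2 hold and $\mathbb W$ has nonempty interior. Suppose also that there are an index set $J$, a vector $\hat\eta>0$, and $\gamma\in(0,1)$ such that
$$\{x:E_Jx\le0\}=\mathcal R,\qquad E_Jx\le\hat\eta\ \Rightarrow\ E_JAx\le\gamma\hat\eta. \tag{8}$$
Then (U) holds. □

*Proof.* The rows of $E_J$ vanish on the subspace $\mathcal R$, so $d_J=0$. Let $\epsilon$ be a fixed point. If $\epsilon_J\le\theta\hat\eta$ with $\theta>0$, then (8) gives $\epsilon_J=c(\epsilon)_J\le\gamma\theta\hat\eta$. Repeating this step shows $\epsilon_J=0$, and hence $A\mathbb X(\epsilon)\subseteq A\mathcal R\subseteq\mathcal R$. By (3) and (7), $E_Z$ vanishes on $\mathcal R$, so $\epsilon_Z=c(\epsilon)_Z=0$. Lemma 2 gives $\epsilon=\epsilon^*$, and Theorem 1 gives (U). ∎

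**Remark 3.** If $\mathcal R\ne\mathbb R^n$, rows satisfying (8) can always be appended to $E$. Take $P$ of full row rank with null space $\mathcal R$, and write $PA=A_uP$, so that $\rho(A_u)\le\rho(A)$. Choose $\gamma\in(\rho(A),1)$ and $N\ge1$ with $\|(A_u/\gamma)^N\|_\infty\le1$. The nonzero rows of $\pm\gamma^{-k}PA^k$, $0\le k<N$, then satisfy (8) with $\hat\eta=\mathbf 1$.

Rescale each new row, together with its entry of $\hat\eta$, to have support value one on $\mathbb X(\mathbf 1)$. Extend $\hat\epsilon$ by the support values of $\mathbb X(\hat\epsilon)$ along the new rows. Assumption 2 is preserved, because it amounts to the inclusion $A\mathbb X(\hat\epsilon)\oplus\mathbb X(\mathbf 1)\subseteq\mathbb X(\hat\epsilon)$, and neither polytope has changed. □

### B. Consequences for the computation of disturbance sets

In [4, Eq. (11)], the requirement that $\epsilon$ have minimal 1-norm among the offsets of RPI sets is replaced by the equation $T(\epsilon)=\epsilon$. By Lemma 1.3, the minimizer is $\epsilon^*$. For a given $\mathbb W$, the replacement is therefore an equivalence exactly when condition (c) holds. Otherwise it is a strict relaxation.

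The inclusion guarantees of [4] are unaffected. The inner-approximation guarantee needs only that $\mathbb X(\epsilon)$ be RPI, which is true at every fixed point. The outer-approximation guarantee is enforced by a constraint that does not involve $\mathbb X(\epsilon)$. What can be lost is the minimality of the computed RPI set.

Under Assumptions 1 and 2, Corollary 1 also covers the solutions reported in both numerical examples of [4]. The first has a controllable pair $(A,B)$ and a full-dimensional box $\mathbb W$, and the second has $n=2$.

## VI. Conclusions

Stability and the existence of a contractive polytope with the prescribed normals do not make the solution of $c(\epsilon)+d=\epsilon$ unique, contrary to [4, Theorem 1]. Under these two assumptions, the iteration converges to the least fixed point from every nonnegative initial vector that vanishes on $Z$. Uniqueness holds exactly when the homogeneous system (6) has no solution with $\eta\ne0$. For a full-dimensional disturbance set, this is automatic if the system is controllable, and can otherwise be arranged by adding normals.
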